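# Convexity and optimal transport measures of association with a fixed number of neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee's coefficient and kernel-based measures of association can be estimated from a fixed number of nearest neighbours. We ask what becomes of optimal transport-based measures in this regime. We compare $k\ge2$ draws from the conditional law of the response with $m\ge2$ draws from its marginal law, and subtract from the expected transport cost its value under independence. The resulting separation measurement is convex for every continuous cost (under a moment bound) if and only if $m$ divides $k-1$, $k$ or $k+1$. For all other sizes the measure of association can be negative, or vanish under dependence, already for the quadratic cost in $\mathbb R^3$. The usual plug-in estimator corresponds to $m=\infty$. For the quadratic cost in $\mathbb R^d$, its centred limit is monotone in information if and only if $d=1$ or $d=k=2$. In contrast, the sizes above, such as $m=k$, give monotone and max-functional measures in every dimension. These satisfy zero-independence for the costs $|y-y'|^p$ with $0<p<2$, and for $p=2$ if the response has a density or an exponential moment. We give a consistent estimator with fixed $k$ and, under a stronger moment bound, a central limit theorem under independence.

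**Keywords:** assignment problem, convexity, nearest neighbours, optimal transport, statistical association

## 1 Introduction

Measures of statistical association are used to rank the features that influence a response and to discard irrelevant ones. Three properties justify this use.

(i) *Zero-independence*: the measure of association of $Y$ with $X$ vanishes exactly when they are independent.

(ii) *Max-functionality*: it is maximal exactly when $Y$ is a measurable function of $X$.

(iii) *Information monotonicity*: it does not increase when $X$ is replaced by a function of $X$.

Borgonovo et al. (2025) study the measures $\mathbb E[\zeta(\mathbb P_Y,\mathbb P_{Y|X})]$ and trace each property to a form of convexity of the separation measurement $\zeta$. Their class contains the coefficient of Chatterjee (2021), the kernel measures of Deb et al. (2020), and the optimal transport measures of Wiesel (2022) and Borgonovo et al. (2024). They estimate these measures by replacing $\mathbb P_Y$ with the empirical law of all responses, and $\mathbb P_{Y|X}$ with that of the responses at neighbouring values of $X$.

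For Chatterjee's coefficient and for kernels, a fixed number $k$ of neighbours suffices. The reason is that $\zeta$ is quadratic, so sampling only rescales and shifts the measure. For optimal transport, sampling changes the functional itself. In applications, the effect is assessed by comparing each estimate with that of an independent dummy feature (Chiani et al., 2026). This raises a question: with $k$ fixed, is the excess over the dummy still a measure of statistical association?

The answer depends on the number $m$ of draws that represent the marginal law. We show that convexity survives sampling for all costs precisely when $k\equiv-1,0$ or $1\pmod m$ (Theorem 2.3). In particular, $m=k$ always works, whereas no $m\ge k+2$ does. Max-functionality holds for all sizes (Proposition 2.4). For the convex sizes, we prove zero-independence under explicit conditions on the cost and the response (Theorem 2.5). For the plug-in estimator with quadratic cost, we determine all dimensions and values of $k$ for which monotonicity holds (Theorem 2.6). We then turn to estimation and testing (Theorem 4.1).

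Several earlier works are close to ours. Expected transport costs between small samples are known as minibatch costs (Fatras et al., 2021), and Papp and Sherlock (2022) use the same centring to estimate Wasserstein distances. Replacing a law by a sample is a Bernstein operator, which need not preserve convexity in several variables (Chang & Davis, 1984). The combinatorial ingredient for $m=k$, Lemma A.1, belongs to discrete convex analysis. Assignment costs obey an exchange inequality (Murota, 2003), which is the four-point condition of tree metrics (Hirai & Murota, 2004). Dughmi et al. (2011) use a related discrete Hessian to prove that expected matroid ranks are concave under Poisson sampling. To our knowledge, the classification of sample sizes, the counterexamples and the consequences for statistical association are new. All proofs are in the Appendix.

## 2 Sample sizes and statistical association

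Section 2.1 introduces the sampled separation measurements and states the main results. Section 2.2 treats the plug-in case.

### 2.1 Sampled separation measurements and their properties

Let $X$ and $Y$ take values in Polish spaces $\mathsf X$ and $\mathsf Y$, with $Y$ non-constant and $\nu=\mathbb P_Y$. A *cost* is a continuous function $c:\mathsf Y\times\mathsf Y\to[0,\infty)$ that vanishes exactly on the diagonal. Throughout, we assume that

$$c(y,y')\le\Upsilon(y)+\Upsilon(y'),\qquad \mathbb E[\Upsilon(Y)]<\infty, \tag{1}$$

for a continuous $\Upsilon\ge0$. We write $\mathrm{OT}(\nu,\mu)$ for the minimum of $\int c\,d\pi$ over the couplings of $\nu$ and $\mu$. For the *quadratic cost* $|y-y'|^2$ on $\mathbb R^d$, we have $\mathrm{OT}=W_2^2$, and (1) asks for a second moment.

Let $\hat\mu_k$ be the empirical measure of $k$ independent draws from $\mu$, and set $\hat\nu_\infty=\nu$. We always take $2\le k<\infty$ and $2\le m\le\infty$.

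**Definition 2.1.** Let $\Phi_{m,k}(\nu,\mu)=\mathbb E[\mathrm{OT}(\hat\nu_m,\hat\mu_k)]$, where the two samples are independent. The **sampled separation measurement** and its measure of association are

$$\zeta_{m,k}(\nu,\mu)=\Phi_{m,k}(\nu,\mu)-\Phi_{m,k}(\nu,\nu),\qquad \xi_{m,k}(Y,X)=\mathbb E[\zeta_{m,k}(\nu,\mathbb P_{Y|X})].$$

The subtracted term is the score of a dummy feature, so $\xi_{m,k}$ vanishes under independence.

**Definition 2.2.** The pair $(m,k)$ is **balanced** if $m$ is finite and divides $k-1$, $k$ or $k+1$.

**Theorem 2.3 (Convexity and sample sizes).** *The following are equivalent.*

1. *The pair $(m,k)$ is balanced.*
2. *For every $\mathsf Y$, $c$ and $\nu$ satisfying (1), the map $\zeta_{m,k}(\nu,\cdot)$ is convex.*
3. *For every $\mathsf Y$, $c$ and $\nu$ satisfying (1), $\xi_{m,k}$ satisfies information monotonicity.*
4. *For the quadratic cost on $\mathbb R^3$, $\xi_{m,k}$ is always nonnegative.*

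*If $(m,k)$ is not balanced, then for the quadratic cost there is a response $Y$ with a smooth compactly supported density on $\mathbb R^3$ such that*

$$\xi_{m,k}(Y,X)<0\ \text{ for a binary }X,\qquad \xi_{m,k}(Y,X')=0\ \text{ for some }X'\text{ not independent of }Y. \tag{2}$$

For instance, with $k=10$ the balanced sizes are $m=2,3,5,9,10,11$. With any other $m$, an informative feature can rank below a dummy.

The map $\zeta_{m,k}(\nu,\cdot)$ is also lower semicontinuous. Balanced pairs therefore inherit the continuity along refinements of information proved in Borgonovo et al. (2025, Theorem 2.13). We next consider the two extreme values.

**Proposition 2.4 (Max-functionality).** *Let $Y'$ be an independent copy of $Y$. For all $(m,k)$,*

$$\xi_{m,k}(Y,X)\le\mathbb M_{m,k}[Y]:=\mathbb E[c(Y,Y')]-\Phi_{m,k}(\nu,\nu),$$

*with equality if and only if $Y$ is almost surely a measurable function of $X$. Moreover, $\mathbb M_{m,k}[Y]>0$.*

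For balanced pairs, the index $\iota_{m,k}=\xi_{m,k}/\mathbb M_{m,k}$ thus lies in $[0,1]$.

**Theorem 2.5 (Zero-independence).** *Let $(m,k)$ be balanced, and assume one of the following.*

1. *$c(y,y')=|y-y'|^p$ on $\mathbb R^d$, with $0<p<2$.*
2. *The cost is quadratic, and $Y$ has a density or $\mathbb E[e^{t|Y|}]<\infty$ for some $t>0$.*
3. *The cost is arbitrary, and $Y$ takes finitely many values.*

*Then $\xi_{m,k}(Y,X)=0$ if and only if $X$ and $Y$ are independent.*

### 2.2 Analysing the plug-in case

Using all observed responses as the reference leads to $m=\infty$, as Section 4 shows. This pair is never balanced, and only very low dimensions escape the consequences.

**Theorem 2.6 (Plug-in limit).** *For the quadratic cost on $\mathbb R^d$, $\xi_{\infty,k}$ satisfies information monotonicity for all responses if and only if $d=1$ or $d=k=2$. In every other case, (2) holds for some $Y$ with a smooth compactly supported density on $\mathbb R^d$.*

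**Table 1.** Properties of $\xi_{m,k}$ for the quadratic cost on $\mathbb R^d$.

| Case | Zero-independence | Max-functionality | Monotonicity |
|---|---|---|---|
| Balanced, any $d$ | ✓ (under Theorem 2.5) | ✓ | ✓ |
| Not balanced, $d\ge3$ | can fail | ✓ | can fail |
| $m=\infty$, $d=2$, $k\ge3$ | can fail | ✓ | can fail |

## 3 An application: from kernels to optimal transport

The measures $\xi_{k,k}$ connect two families that are usually treated separately.

**Proposition 3.1.** *Let $Y'$ be an independent copy of $Y$, and set*

$$\rho(a,b)=\tfrac14\,\mathbb E\,|c(Y,a)-c(Y',a)-c(Y,b)+c(Y',b)|.$$

*Let $\tilde Y,\tilde Y'$ be conditionally independent draws from $\mathbb P_{Y|X}$. Then*

$$\xi_{2,2}(Y,X)=\mathbb E[\rho(Y,Y')]-\mathbb E[\rho(\tilde Y,\tilde Y')],\qquad \lim_{k\to\infty}\xi_{k,k}(Y,X)=\mathbb E[\mathrm{OT}(\mathbb P_Y,\mathbb P_{Y|X})].$$

The sequence thus starts at a measure of energy-distance type and ends at the optimal transport measure. Every term is monotone and max-functional.

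After normalization, a small $k$ may change nothing. Take the quadratic cost and a standard bivariate normal pair with correlation $r$. The conditional law of $Y$ is a translate of the law of $\tau Y$, where $\tau=\sqrt{1-r^2}$. Let $\Gamma$ be the expected maximum of $\int yy'\,d\pi$ over the couplings of two independent samples from $\nu$, of sizes $m$ and $k$. Expanding the square gives $\xi_{m,k}=2(1-\tau)\Gamma$ and $\mathbb M_{m,k}=2\Gamma$. Hence $\iota_{m,k}=1-\sqrt{1-r^2}$ for all sizes, which is also the value of the normalized $W_2^2$ index.

## 4 Estimation with a fixed number of neighbours

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of $(X,Y)$. Using the $X_i$ alone, form $B=B_n$ blocks $I_1,\dots,I_B$, each a $k$-tuple of distinct indices. We make two assumptions.

(N1) *Bounded overlap:* for a constant $D$, we have $n\le DB$, and each index belongs to at most $D$ blocks.

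(N2) *Localization:* $B^{-1}\sum_\ell f(X_{I_\ell})\to\mathbb E[f(X,\dots,X)]$ in probability, for every bounded continuous $f$ on $\mathsf X^k$.

Both hold for the $k$ nearest neighbours of each observation when $X$ has an atomless law in a Euclidean space. Indeed, in-degrees are bounded and neighbour distances tend to zero (Biau & Devroye, 2015). They also hold for Pearson's design, in which real observations are sorted and cut into bins of $k$ points.

Let $\gamma_\ell$ be the empirical measure of the responses in $I_\ell$. For finite $m$, we use $B(m+k)$ further independent responses, obtained for example by splitting the data. From disjoint groups of these we form empirical measures $\alpha_\ell$ of size $m$ and $\beta_\ell$ of size $k$. Set

$$\Delta_\ell=\mathrm{OT}(\alpha_\ell,\gamma_\ell)-\mathrm{OT}(\alpha_\ell,\beta_\ell),\qquad \hat\xi_n=\frac1B\sum_\ell\Delta_\ell,\qquad V_n=\Big|\sum_{\ell,\ell':\,I_\ell\cap I_{\ell'}\ne\emptyset}\Delta_\ell\Delta_{\ell'}\Big|.$$

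**Theorem 4.1.** *Assume (N1) and (N2).*

1. *For the quadratic cost, $B^{-1}\sum_\ell W_2^2(\hat\nu_n,\gamma_\ell)\to\xi_{\infty,k}(Y,X)+\Phi_{\infty,k}(\nu,\nu)$ in probability, where $\hat\nu_n$ is the empirical law of $Y_1,\dots,Y_n$.*
2. *For finite $m$ and any cost, $\hat\xi_n\to\xi_{m,k}(Y,X)$ in probability.*
3. *If $m$ is finite, $\mathbb E[\Upsilon(Y)^4]<\infty$, and $X$ and $Y$ are independent, then $B\hat\xi_n/\sqrt{V_n}$ converges in law to $N(0,1)$.*

Under the moment condition of item 3, rejecting independence when $B\hat\xi_n/\sqrt{V_n}$ exceeds a normal quantile gives the nominal asymptotic level. In the setting of Theorem 2.5, the power tends to one against every fixed alternative. Against the first alternative in (2), it tends to zero.

**Remark 4.2.** The consistency result of Borgonovo et al. (2025, Theorem 4.1) does not extend to bounded degrees, although its assumptions allow them. Let $Y\in\{0,1\}$ be a fair coin independent of a continuous real $X$, and join each observation to its predecessor and successor. By item 1, the plug-in estimate tends to $1/4$, while the target is zero.

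## 5 Conclusions

With a fixed number of neighbours, an optimal transport statistic estimates a new functional, whose convexity has to be established afresh. We have shown that convexity holds for all costs exactly when the two sample sizes are balanced. The plug-in construction is not balanced, and it can rank an informative feature below a dummy. Comparing $k$ neighbours with $k$ reference draws removes this defect.

We have not settled two questions. One is convexity for the quadratic cost in the plane when $m$ is finite and $(m,k)$ is unbalanced with $k\ge3$. The other is zero-independence for balanced pairs beyond the cases of Theorem 2.5.

## Appendix: Proofs

### A.1 Notation

Consider *points* $\mathbf a=(a_1,\dots,a_k)$, finitely many *sites* $\mathbf y=(y_j)$, and *demands* $s_j\ge0$ with sum $k$. A *plan* is a nonnegative matrix $(\pi_{ij})$ with row sums $1$ and column sums $s_j$. Put

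$$T(\mathbf a;\mathbf y,s)=\min_\pi\sum_{i,j}\pi_{ij}\,c(y_j,a_i)=k\,\mathrm{OT}\Big(\frac1k\sum_js_j\delta_{y_j},\frac1k\sum_i\delta_{a_i}\Big).$$

This function is continuous in $(\mathbf a,\mathbf y)$, symmetric in $\mathbf a$, and at most $\sum_i\Upsilon(a_i)+\sum_js_j\Upsilon(y_j)$.

Write $\Phi=\Phi_{m,k}$ and $F(\mathbf a)=\mathbb E[\mathrm{OT}(\hat\nu_m,k^{-1}\sum_i\delta_{a_i})]$, so that $\Phi(\nu,\mu)=\int F\,d\mu^{\otimes k}$. Since $F$ is nonnegative and lower semicontinuous, so is $\Phi(\nu,\cdot)$.

A *perturbation* is a finite signed measure $h$ of total mass zero with $\int\Upsilon\,d|h|<\infty$. If $\int\Upsilon\,d\mu<\infty$, then $t\mapsto\int F\,d(\mu+th)^{\otimes k}$ is a polynomial. Its second derivative at $0$ is $k(k-1)Q_{\nu,\mu}(h)$, where

$$Q_{\nu,\mu}(h)=\int F(a,b,\mathbf z)\,h(da)\,h(db)\,\mu^{\otimes(k-2)}(d\mathbf z). \tag{3}$$

Terms of $F$ that do not involve both $a$ and $b$ contribute nothing to (3).

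### A.2 Convexity for balanced pairs

**Lemma A.1.** *If the demands are integers, then $\iint T(a,b,\mathbf z;\mathbf y,s)\,h(da)h(db)\ge0$ for every $\mathbf z$ and every perturbation $h$.*

*Proof.* Repeat each site $s_j$ times. By Birkhoff's theorem, $K(a,b)=T(a,b,\mathbf z;\mathbf y,s)$ is the least cost of a perfect matching between $k$ points and $k$ sites. We claim that

$$K(a,b)+K(a',b')\ge\min\{K(a,a')+K(b,b'),\ K(a,b')+K(a',b)\}. \tag{4}$$

Treat $a,b,a',b'$ and the entries of $\mathbf z$ as distinct vertices. Colour an optimal matching for $(a,b,\mathbf z)$ red, and one for $(a',b',\mathbf z)$ blue. Every site and every entry of $\mathbf z$ meets one edge of each colour.

The alternating path starting at $a$ enters sites by red edges and points by blue edges, so it ends at $a'$ or $b'$. Swapping colours along it preserves the total cost and exchanges $a$ with that endpoint. This proves (4).

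Fix $o\in\mathsf Y$ and set

$$G(a,b)=K(a,b)-K(a,o)-K(o,b)+K(o,o). \tag{5}$$

With $(a',b')=(e,o)$, inequality (4) reads $G(a,b)\ge\min\{G(a,e),G(e,b)\}$. Taking $e=o$ gives $G\ge0$.

For $t\ge0$, the relation $G(a,b)>t$ is therefore symmetric and transitive. It is an equivalence relation on $\{a:G(a,a)>t\}$. Its classes are open by continuity, so they form a countable family $\mathcal C_t$. By Fubini's theorem,

$$\iint K\,dh\,dh=\iint G\,dh\,dh=\int_0^\infty\sum_{C\in\mathcal C_t}h(C)^2\,dt\ge0.\qquad\square$$

**Lemma A.2.** *Suppose there are $m$ sites and $k=qm+\sigma$, with $q$ an integer and $\sigma=\pm1$. Let $e_j$ be the unit vectors of $\mathbb R^m$ and $\mathbf 1=\sum_je_j$. Then*

$$T\big(\mathbf a;\mathbf y,\tfrac km\mathbf 1\big)=\frac1m\sum_{j=1}^mT(\mathbf a;\mathbf y,q\mathbf 1+\sigma e_j).$$

*Proof.* Averaging optimal plans for the right side gives "$\le$".

Conversely, consider the polytope of nonnegative matrices with row sums $1$ and column sums between $q$ and $q+\sigma$. Its vertices are integral, because the incidence matrix of a bipartite graph is totally unimodular. Each vertex therefore has column sums $q\mathbf 1+\sigma e_j$ for some $j$.

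An optimal plan for the left side is a convex combination of these vertices. Comparing column sums shows that the vertices with a given $j$ have total weight $1/m$. This gives "$\ge$". $\square$

*Proof of 1 ⇒ 2 ⇒ 3 ⇒ 4 in Theorem 2.3.* For a balanced pair, the two lemmas give

$$\iint T\big(a,b,\mathbf z;\mathbf y,\tfrac km\mathbf 1\big)\,h(da)h(db)\ge0\quad\text{for all }\mathbf y,\ \mathbf z\text{ and }h. \tag{6}$$

Averaging yields $Q_{\nu,\mu}\ge0$. Hence $\Phi(\nu,\cdot)$ is convex on the laws that integrate $\Upsilon$.

For arbitrary laws, condition on $\{\Upsilon\le n\}$. The values of $\Phi$ converge by monotone convergence. A conditioned mixture is a mixture of the conditioned laws, with weights tending to the original ones. So convexity holds everywhere.

A convex, lower semicontinuous separation measurement satisfies information monotonicity (Borgonovo et al., 2025, Theorem 2.5), which gives 2 ⇒ 3. Comparing $X$ with a constant gives 3 ⇒ 4. $\square$

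### A.3 The extreme values

*Proof of Proposition 2.4.* The product coupling gives $\Phi(\nu,\mu)\le\iint c\,d\nu\,d\mu$, with equality if $\mu$ is a Dirac mass.

Suppose that $\operatorname{supp}\mu\subset\operatorname{supp}\nu$ contains two distinct points. They have disjoint neighbourhoods $U,U'$ such that

$$c(u,a)+c(u',a')<c(u,a')+c(u',a)\qquad\text{for }u,a\in U,\ u',a'\in U'.$$

With positive probability, both $\hat\nu_m$ and $\hat\mu_k$ charge both neighbourhoods. An exchange of mass then improves the product coupling, so the bound is strict.

Apply this to $\mu=\mathbb P_{Y|X}$, whose support lies almost surely in $\operatorname{supp}\nu$, and take expectations. A constant $X$ gives $0<\mathbb M_{m,k}[Y]$. $\square$

*Proof of Theorem 2.5.* Suppose that $\xi_{m,k}(Y,X)=0$ although $X$ and $Y$ are dependent. Some binary function $Z$ of $X$ is dependent on $Y$, and monotonicity gives $\xi_{m,k}(Y,Z)=0$.

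Let $h\ne0$ be the difference of the two conditional laws of $Y$ given $Z$. Then $|h|\le C\nu$ for a constant $C$. Equality in Jensen's inequality makes $\Phi(\nu,\cdot)$ affine on the segment between these laws, so $Q_{\nu,\nu}(h)=0$.

Let $R(\mathbf y)$ be the left side of (6), averaged over $\mathbf z\sim\nu^{\otimes(k-2)}$. It is nonnegative, continuous by dominated convergence, and has integral zero under $\nu^{\otimes m}$. It therefore vanishes on $(\operatorname{supp}\nu)^m$.

Take $\mathbf y=(y,y',\dots,y')$ with $y,y'\in\operatorname{supp}\nu$. Put $\varphi=c(y,\cdot)-c(y',\cdot)$, $\theta=k/m$ and $\psi(n)=(\theta-n)_+$. The site $y$ receives mass $\theta$ from the points with the smallest values of $\varphi$. Thus, for any $\tau\le\min_i\varphi(a_i)$,

$$T=\sum_ic(y',a_i)+\theta\tau+\int_\tau^\infty\psi\big(\#\{i:\varphi(a_i)\le t\}\big)\,dt.$$

Let $\kappa(n)=\psi(n+2)-2\psi(n+1)+\psi(n)\in[0,1]$ and $n_t=\#\{l:\varphi(z_l)\le t\}$. The centred kernel (5) equals

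$$\int\kappa(n_t)\,\big(1_{\varphi(a)\le t}-1_{\varphi(o)\le t}\big)\big(1_{\varphi(b)\le t}-1_{\varphi(o)\le t}\big)\,dt.$$

Since $\varphi$ is $|h|$-integrable, Fubini's theorem gives

$$0=R(\mathbf y)=\int\mathbb E[\kappa(n_t)]\,h(\{\varphi\le t\})^2\,dt.$$

Now $\kappa(\lceil\theta\rceil-1)>0$ and $0\le\lceil\theta\rceil-1\le k-2$. So $\mathbb E[\kappa(n_t)]>0$ whenever $0<\nu(\{\varphi\le t\})<1$. For the other values of $t$, $h(\{\varphi\le t\})=0$ automatically. By right-continuity in $t$, we conclude that

$$\text{the image of }h\text{ under }c(y,\cdot)-c(y',\cdot)\text{ is zero for all }y,y'\in\operatorname{supp}\nu. \tag{7}$$

In each case, (7) contradicts $h\neq0$.

*Case 1.* By (7), $y\mapsto\int c(y,a)\,h(da)$ is constant on $\operatorname{supp}\nu$. Hence $\iint|y-a|^p\,dh\,dh=0$. For $0<p<2$, the energy distance separates laws with a finite $p$th moment (Székely & Rizzo, 2013), so $h=0$.

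*Case 2.* Here (7) says that the image of $h$ under $\langle y-y',\cdot\rangle$ vanishes. If $Y$ has a density, the differences $y-y'$ fill a ball around the origin, by Steinhaus's theorem. Then $h=0$ by the Cramér–Wold theorem.

If $Y$ has an exponential moment, the Fourier transform of $h$ is real analytic. There is then a least $r\ge1$ with $A=\int a^{\otimes r}\,h(da)\ne0$. By (7), $\langle A,(y-y')^{\otimes r}\rangle=0$. Integrate this in $y$ against $h$. All terms of degree less than $r$ vanish, leaving $|A|^2=0$, a contradiction.

*Case 3.* Choose $y,y'\in\operatorname{supp}h$ maximizing $c(y',y)$. On $\operatorname{supp}h$, the function $\varphi$ attains its minimum only at $y$. Then (7) gives $h(\{y\})=0$, a contradiction. $\square$

### A.4 Failure for unbalanced pairs

In this subsection and the next, the cost is quadratic. Then

$$T=\sum_i|a_i|^2+\sum_js_j|y_j|^2-2M,\qquad M=\max_\pi\sum_{i,j}\pi_{ij}\langle a_i,y_j\rangle.$$

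For finitely supported $\nu$, it follows that

$$Q_{\nu,\nu}(h)=-\frac2k\iint\mathbb E[M(a,b,\mathbf z)]\,h(da)h(db), \tag{8}$$

where $\mathbf z\sim\nu^{\otimes(k-2)}$ and the demands are the masses of $k\hat\nu_m$.

**Lemma A.3.** *Suppose that $Q_{\nu_0,\nu_0}(h)<0$ for a law $\nu_0$ and a perturbation $h$ on $\mathbb R^d$, both finitely supported. Then (2) holds for some $Y$ with a smooth compactly supported density.*

*Proof.* Normalize $|h|$ to be a probability measure and let $\nu=(1-\delta)\nu_0+\delta|h|$. By continuity, $Q_{\nu,\nu}(h)<0$ for small $\delta>0$. Let $X=\pm1$ be a fair sign, and give $Y$ the conditional law $\nu+tXh$. For small $t>0$,

$$\xi_{m,k}(Y,X)=\binom k2t^2Q_{\nu,\nu}(h)+O(t^4)<0.$$

Add to $Y$ independent noise with a smooth density supported in a ball of radius $\varepsilon$. Each distance $W_2$ in Definition 2.1 is bounded and changes by at most $2\varepsilon$. The sign therefore persists for small $\varepsilon$.

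Finally, toss an independent coin with success probability $\lambda$. Let $X'$ record the outcome, together with $Y$ on success and $X$ on failure. Then

$$\xi_{m,k}(Y,X')=\lambda\,\mathbb M_{m,k}[Y]+(1-\lambda)\,\xi_{m,k}(Y,X).$$

This vanishes for some $\lambda\in(0,1)$, and $X'$ is not independent of $Y$. $\square$

A seminorm $N$ on $\mathbb R^d$ has *negative type* if $\iint N(a-b)\,dh\,dh\le0$ for every finitely supported perturbation $h$. This holds if and only if $N(u)=\int|\langle u,v\rangle|\,\lambda(dv)$ for a finite measure $\lambda$ on the sphere. Every seminorm on $\mathbb R^2$ has this form (Herz, 1963; Bretagnolle et al., 1966).

Integrating Hlawka's inequality for real numbers shows that every seminorm of negative type satisfies

$$H(N):=\sum_{i=1}^3N(u_i)+N(u_1+u_2+u_3)-\sum_{i<j}N(u_i+u_j)\ge0 \tag{9}$$

for all $u_1,u_2,u_3$. This is a classical test for negative type (Witsenhausen, 1973).

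*End of the proof of Theorem 2.3.* Let $(m,k)$ be unbalanced. We verify the hypothesis of Lemma A.3 in $\mathbb R^3$, which proves (2) and hence 4 ⇒ 1.

Let $v_1,\dots,v_4$ be the vertices of a regular tetrahedron centred at the origin. For finite $m$, let $\nu_0$ be uniform on them. For $m=\infty$, give them the weights $(1,1,1,2k-3)/(2k)$. The configuration $(\mathbf z,s)$ in (8), with $s\in\mathbb R^4$, takes finitely many values.

*Step 1: with positive probability, the four demands have nonzero fractional parts with sum 2.* This is clear for $m=\infty$. For finite $m$, write $k\equiv\pm r\pmod m$ with $2\le r\le m/2$, and put $t=\lceil m/r\rceil-1\ge1$. Then

$$tr<m<(t+2)r<2m,$$

and in particular $t+2<m$. With positive probability, the reference sample has the counts $(1,1,t,m-t-2)$. If $k\equiv r$, the fractional parts of the demands are then

$$\frac rm,\quad\frac rm,\quad\frac{tr}m,\quad2-\frac{(t+2)r}m.$$

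They lie in $(0,1)$ and sum to 2. If $k\equiv-r$, each is replaced by its complement to 1, and the sum is again 2.

*Step 2: the local form of $M$.* We use a standard fact about linear programmes on a fixed polytope: after a sufficiently small change of the objective, every maximizer is a maximizer of the original objective.

The finitely many functions $x\mapsto M(x,x,\mathbf z)$ are convex and piecewise affine. Choose $a_0$ close to the origin at which all of them are differentiable.

Fix a configuration. For a plan that is optimal at $a=b=a_0$, put $w_j=\pi_{1j}+\pi_{2j}$. Then $\sum_jw_j=2$, and $\sum_jw_jv_j$ is the gradient at $a_0$. By affine independence, all optimal plans share the same $w$, and hence the same contribution from the rows of $\mathbf z$. Every division of $w$ into two rows of sum 1 remains optimal. For $a,b$ near $a_0$ we therefore have

$$M(a,b,\mathbf z)=\text{(affine terms)}+\tfrac12N_w(a-b), \tag{10}$$

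where $N_w$ is the seminorm

$$N_w(u)=\max\Big\{\sum_j\eta_j\langle u,v_j\rangle:\ |\eta_j|\le w_j,\ \sum_j\eta_j=0\Big\}.$$

*Step 3: the sign in (9).* Define $u_i$ by $\langle u_i,v_j\rangle=1_{i=j}-1/4$. For $S\subset\{1,2,3,4\}$ and $w(S)=\sum_{j\in S}w_j$, we have

$$N_w\Big(\sum_{i\in S}u_i\Big)=\min\{w(S),\,2-w(S)\}.$$

Thus $H(N_w)$ is symmetric in $w$, and we may assume $w_1\ge\dots\ge w_4$. Then

$$H(N_w)=\sum_{j=1}^4\min\{w_j,2-w_j\}-(w_3+w_4)-(w_2+w_4)-\min\{w_1+w_4,\,w_2+w_3\}.$$

This equals $0$ if $w_1\ge1$, and $-2\min\{w_4,1-w_1\}$ otherwise. Hence $H(N_w)\le0$ for every configuration, with strict inequality when all $w_j$ lie in $(0,1)$.

*Step 4: conclusion.* Take $s$ as in Step 1, and let $\mathbf z$ contain $\lfloor s_j\rfloor$ copies of $v_j$, which makes $k-2$ points in all. This configuration has positive probability.

At $a=b=0$, every optimal plan sends each entry of $\mathbf z$ to its own vertex, since $\langle v_j,v_l\rangle<|v_j|^2$ for $l\ne j$. The same holds at $a=b=a_0$, because $a_0$ is close to the origin. So $w_j$ is the fractional part of $s_j$, and $H(N_w)<0$.

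The averaged seminorm $\bar N=\mathbb E[N_w]$ therefore violates (9). Some finitely supported perturbation $h$ has $\iint\bar N(a-b)\,dh\,dh>0$. By translation and scaling, we can place its support near $a_0$. Equations (8) and (10) give $Q_{\nu_0,\nu_0}(h)<0$. $\square$

### A.5 Proof of Theorem 2.6

For a general reference law, $M$ denotes $k$ times the maximum of $\int\langle y,a\rangle\,d\pi$ over couplings. By Section A.2, convexity follows once $\iint M\,dh\,dh\le0$ for all $\mathbf z$ and $h$.

*The case $d=1$.* The monotone coupling gives $M=\sum_iq_ia_{(i)}$. Here $a_{(1)}\le\dots\le a_{(k)}$, and $q_1\le\dots\le q_k$ depend only on $\nu$. Thus

$$M=q_1\sum_ia_i+\sum_{i<k}(q_{i+1}-q_i)\,S_{k-i},$$

where $S_l$ is the sum of the $l$ largest points. Each $S_l$ is the function $M$ for the sites $0,1$ with integer demands $k-l,l$. Lemma A.1 applies to each term.

*The case $d=k=2$.* Assigning the measures $(1\pm\eta)\nu$ to $a$ and $b$ gives

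$$M(a,b)=\langle a+b,\mathbb EY\rangle+\sup\Big\{\int\eta(y)\langle a-b,y\rangle\,\nu(dy):\ |\eta|\le1,\ \int\eta\,d\nu=0\Big\}.$$

The last term is a planar seminorm of $a-b$. Its integral representation gives the required sign for every perturbation.

*The case $d\ge3$.* Embed the example of Section A.4 in $\mathbb R^d$ and apply Lemma A.3.

*The case $d=2$, $k\ge3$.* Let $\nu_0$ give mass $1/(2k)$ to each of $v_1=(3,0)$, $v_2=(0,3)$ and $v_3=(1,1)$, and the rest to the origin. Doubling a plan makes all its margins integers. Hence $2M(\mathbf a)$ is the maximum of $\sum_{j=1}^3\langle a_{i(j)},v_j\rangle$ over all non-constant maps $j\mapsto i(j)$.

For $\mathbf z\in(\operatorname{supp}\nu_0)^{k-2}$, put $t_j=\max_l\langle z_l,v_j\rangle\in[0,9]$. We have $t_2\in\{0,3,9\}$, and $t_2=0$ with positive probability. Let $a_0=(30,5)$, whose scalar products with the $v_j$ are $90$, $15$ and $35$.

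If $a$ and $b$ are both near $a_0$, no $v_j$ is assigned to an entry of $\mathbf z$. With $u=a-b$, up to affine terms,

$$2M=\max\{|u_1+u_2|,|2u_1-u_2|,|2u_2-u_1|\}=\tfrac12\big(|u_1+u_2|+|2u_1-u_2|+|2u_2-u_1|\big).$$

The second equality holds because the first linear form is the sum of the other two. For small $\varepsilon>0$, let

$$h_1=\sum_{w\in W}(\delta_{a_0+\varepsilon w}-\delta_{a_0-\varepsilon w}),\qquad W=\{(-2,-1),(1,-1),(1,2)\}.$$

Each of the three forms takes the values $-3,0,3$ on $W$, so it maps $h_1$ to zero. Therefore $Q_{\nu_0,\nu_0}(h_1)=0$, and $h_1$ annihilates affine functions.

Now let $b_0=(25+\varepsilon,-40)$, let $b\in\{b_0,0\}$, and write $a=a_0+u$ with $u$ small. The point $a$ has the largest scalar product with every $v_j$, and it gives up the site on which its lead is smallest. For $b=0$ this site is $v_2$, so $M$ is affine in $u$. For $b=b_0$, up to affine terms,

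$$2M=-\min\{3u_1-3\varepsilon,\ 3u_2-t_2\}.$$

This is affine if $t_2\ge3$. If $t_2=0$, it equals $\frac32|u_1-u_2-\varepsilon|$ up to affine terms. Direct evaluation gives $\int|u_1-u_2-\varepsilon|\,dh_1=2\varepsilon$.

The bilinear form associated with (8) is thus nonzero on the pair $h_1$, $h_2=\delta_{b_0}-\delta_0$. Hence $Q_{\nu_0,\nu_0}(\lambda h_1+h_2)$ is a non-constant affine function of $\lambda$, and it takes negative values. Lemma A.3 completes the proof. $\square$

### A.6 Proof of Proposition 3.1

For $m=k=2$ and $c_{ij}=c(y_j,a_i)$, the transport cost is

$$\tfrac12\min\{c_{11}+c_{22},\,c_{12}+c_{21}\}=\tfrac14\sum_{i,j}c_{ij}-\tfrac14|c_{11}+c_{22}-c_{12}-c_{21}|.$$

Taking expectations gives the first formula.

Let $\int\Upsilon\,d\mu<\infty$. Almost surely, $\hat\nu_k$ and $\hat\mu_k$ converge weakly, together with their integrals of $\Upsilon$. Weak limits of optimal plans are optimal (Villani, 2009, Theorem 5.20), and (1) makes $c$ uniformly integrable along these plans. So $\mathrm{OT}(\hat\nu_k,\hat\mu_k)\to\mathrm{OT}(\nu,\mu)$ almost surely.

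These costs are bounded by the uniformly integrable variables $\int\Upsilon\,d(\hat\nu_k+\hat\mu_k)$. Hence $\Phi_{k,k}(\nu,\mu)\to\mathrm{OT}(\nu,\mu)$. Dominated convergence in $X$ finishes the proof. $\square$

### A.7 Proof of Theorem 4.1

*Items 1 and 2.* Put $C_\ell=\mathrm{OT}(\alpha_\ell,\gamma_\ell)$, where $\alpha_\ell=\nu$ for item 1. We show that

$$B^{-1}\sum_\ell C_\ell\to\mathbb E[\Phi(\nu,\mathbb P_{Y|X})]\quad\text{in probability}. \tag{11}$$

By (1), $(C_\ell-2L)_+\le\int(\Upsilon-L)_+\,d(\alpha_\ell+\gamma_\ell)$. By (N1), the average of these bounds has expectation at most $(1+D^2)\,\mathbb E[(\Upsilon(Y)-L)_+]$. This tends to zero as $L\to\infty$, so it suffices to treat costs truncated at $2L$.

Given the $X_i$, summands with disjoint blocks are independent, and each block meets at most $kD$ blocks. The conditional variance of the average is therefore $O(1/B)$.

Its conditional mean is $B^{-1}\sum_\ell f(X_{I_\ell})$, where $f(x_1,\dots,x_k)$ is the integral of a bounded continuous function against $\bigotimes_i\mathbb P_{Y|X=x_i}$. By Lusin's theorem, $x\mapsto\mathbb P_{Y|X=x}$ is weakly continuous on a compact set $A$ with $\mathbb P(X\notin A)<\varepsilon$. By Tietze's theorem, $f$ agrees on $A^k$ with a continuous function with values in $[0,2L]$.

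Assumption (N2) applies to this function. The expected proportion of blocks with an observation outside $A$ is at most $D^2\varepsilon$. Letting $\varepsilon\to0$ proves (11).

Item 2 follows from (11) and the law of large numbers for $\mathrm{OT}(\alpha_\ell,\beta_\ell)$. For item 1, replacing $\nu$ with $\hat\nu_n$ changes the square root of the average by at most $W_2(\hat\nu_n,\nu)$, which tends to zero.

*Item 3.* Condition on the $X_i$. Under independence, the $\Delta_\ell$ are centred and have bounded fourth moments. They admit a dependency graph of degree at most $kD$. Let $\sigma_n^2$ be the conditional variance of their sum. Conditioning further on everything except the $\beta_\ell$ gives

$$\sigma_n^2\ge Bv,\qquad v=\mathbb E\big[\operatorname{Var}(\mathrm{OT}(\alpha_1,\beta_1)\mid\alpha_1)\big].$$

To see that $v>0$, take $y\ne y'$ in $\operatorname{supp}\nu$. When $\alpha_1$ is concentrated near $y$, the cost is near $0$ or near $c(y,y')$ according as $\beta_1$ is concentrated near $y$ or near $y'$. All these events have positive probability.

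For a dependency graph of bounded degree, the Kolmogorov distance between $\sum_\ell\Delta_\ell/\sigma_n$ and $N(0,1)$ is at most a constant times $\sigma_n^{-3}\sum_\ell\mathbb E|\Delta_\ell|^3$ (Chen & Shao, 2004, Theorem 2.7). This is $O(B^{-1/2})$.

The sum defining $V_n$ has conditional mean $\sigma_n^2$. It has $O(B)$ terms, each correlated with boundedly many others, so its conditional variance is $O(B)$. Hence $V_n/\sigma_n^2\to1$ in probability, which proves item 3.

Finally, under any fixed alternative satisfying the moment condition, $V_n\le kD\sum_\ell\Delta_\ell^2=O_{\mathbb P}(B)$. By item 2, the test statistic diverges with the sign of $\xi_{m,k}(Y,X)$ whenever this is nonzero. This gives the statements on power. $\square$
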